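# Two Decision-makers Suffice for Learning with Selectively Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification and ranking when a label is recorded only if a decision-maker, acting partly on private information, accepts the case. With several decision-makers, the classification risk is known to be identified if they use this information homogeneously. Otherwise it is in general only bounded. We instead let them differ arbitrarily in skill and assume that each one's own skill is stable across cases. Two decision-makers who weigh the features differently then identify the optimal risk ranking, however few cases they accept. If each has a fixed but unknown ROC curve, they identify the entire multiclass risk, outside an explicit exceptional family. One decision-maker does not suffice for either task. We also derive the sharp identified set under stable skill for any number of decision-makers. Finally, we show that the disagreement between two corrected predictors is an observable surrogate for their true error. Minimizing it attains the minimax rates of fully labeled data, and for ranking it is a convex program.

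## 1 Introduction

Many prediction problems inherit their labels from past decisions. A bank learns about repayment only from the loans it grants. A court learns about misconduct only from the defendants it releases, and a hospital confirms a diagnosis only for the patients it tests. These are *selective labels* (Lakkaraju et al., 2017; Kleinberg et al., 2018).

Decision-makers usually know more than the recorded features. A group that they screen carefully can look safer in the labeled data than a group that is in fact less risky. A model trained on these data can therefore get both the level and the order of the risks wrong.

Chen, Li, and Mao (2025), henceforth CLM, ask how far the presence of several decision-makers resolves this problem. They obtain exact identification under a homogeneity condition on unobservables, called NUCEM, which they regard as often implausible. Without it they obtain tight bounds. These can be very wide: if two decision-makers each accept at most 1% of the cases at a feature value, the interval for a binary risk there has length at least 0.98.

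Both results treat each feature value separately. We compare feature values, under the assumption that a decision-maker's skill is stable across them. Each decision-maker's labeled data are then a fixed but unknown distortion of the true risk. **Correctly undoing the distortions must make the decision-makers agree, and we prove that essentially nothing else does.** The resulting identification applies even in the 1% example.

**Main Contributions** Section 3 introduces two nonparametric forms of stability.

- Under a stable ROC curve, two heterogeneous decision-makers identify the multiclass risk unless their curves are parallel lines in logarithmic coordinates (Section 4).
- Under a weaker condition for binary labels, we derive the sharp identified set and show that two heterogeneous decision-makers identify the optimal ranking (Section 5).
- One algorithm handles both settings (Section 6). It converts any regression estimates with mean squared error $\epsilon^2$ into a predictor with loss of order $\epsilon^2/\theta^2$, plus a near-parametric term, where $\theta$ measures heterogeneity. We prove matching lower bounds.
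- If $J$ decision-makers each depart from stability idiosyncratically, the ranking is still recovered with regret $O(\log J/J)$ (Section 6.3).

Proofs are in the appendix.

**Notations** We write $[K]=\{1,\dots,K\}$, $z^+=\max\{z,0\}$, and $\mathbb S$ for the open probability simplex. For vectors, $\log$, $\exp$, $\le$ and the product $\odot$ act coordinatewise, $|y|$ is the Euclidean norm, and $\bar y=\sum_k y_k$. For functions of the features, $\|f\|^2=\mathbb E|f(X)|^2$. A function has *slope in* an interval if all its difference quotients lie there.

## 2 Related Work

**Selective Label Problem** Lakkaraju et al. (2017) and Kleinberg et al. (2018) use variation in leniency to evaluate a given predictor. Rambachan et al. (2022), CLM, and Liu et al. (2026) develop bounds. Arnold et al. (2022) and Chan et al. (2022) allow skill to differ between decision-makers, using extrapolation or Gaussian signal models. We leave the signal distributions unrestricted and need no decision-maker who accepts nearly everyone.

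**Identification with Missing Outcomes** Exact identification with an instrument usually restricts how the instrument interacts with the outcome or the confounder (Sun et al., 2018; Wang and Tchetgen Tchetgen, 2018). Sensitivity models give bounds instead (Olivas-Martinez and Tchetgen Tchetgen, 2026). Shadow variable methods use a known feature that predicts the outcome and is independent of selection given the outcome and the other features (D'Haultfœuille, 2010; Miao et al., 2015). Section 4 also exploits variation in risk at a fixed threshold, but the thresholds are unobserved and may depend on every feature. Schur et al. (2026) use contrasts between environments to remove additive confounding in regression.

**Sample Selection Models** Comparing cases with equal selection probabilities is classical (Heckman, 1979; Ahn and Powell, 1993; Das et al., 2003). Closest to Section 5 are Vytlacil and Yildiz (2007), Shaikh and Vytlacil (2011), and Mourifié (2015), who use such comparisons to order outcome indices. Their models have a single selection disturbance, which here would force all decision-makers to order cases with the same features identically. Escanciano et al. (2016) dispense with exclusion restrictions by assuming a linear outcome index. We assume neither a common disturbance nor a linear index.

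**Learning by Agreement** Our algorithm follows the principle behind co-training (Blum and Mitchell, 1998) and alternating conditional expectations (Breiman and Friedman, 1985). The idea of intersecting two separable representations goes back at least to Gorman (1968). Our chain bounds follow the pattern of Afriat (1967), and their sharpness uses an extension formula from Tankov (2011).

## 3 Problem Formulation

Each case has features $X\in\mathcal X$ and a true label $Y^\star\in[K]$. It is assigned to a decision-maker $Z\in[J]$, whose decision $D\in\{0,1\}$ may depend on unobservables. We see $N$ independent copies of $(X,Z,D)$, together with $Y^\star$ when $D=1$. As in CLM, $Z\perp Y^\star\mid X$. Every assignment has positive probability given $X$.

### 3.1 Learning under Selective Labels

Define

$$
\begin{aligned}
\eta_k(x)&=\mathbb P(Y^\star=k\mid X=x),\\
\pi_{jk}(x)&=\mathbb P(D=1\mid X=x,Y^\star=k,Z=j),\\
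q_{jk}(x)&=\mathbb P(D=1,Y^\star=k\mid X=x,Z=j).
\end{aligned}
$$

The data determine the vectors $q_j=\eta\odot\pi_j$, which we assume positive, and the acceptance rates $p_j=\bar q_j$. Following CLM, our identification statements treat these functions as known at every $x$.

A function $\tilde\eta:\mathcal X\to\mathbb S$ is *admissible* if $\tilde\eta\ge q_j$ for all $j$. Every admissible function reproduces the data, with $\tilde\pi_{jk}=q_{jk}/\tilde\eta_k$.

For binary labels $Y^\star\in\{0,1\}$, we write $\eta=\eta_1$, $a_j=q_{j1}$ and $b_j=q_{j0}$. Admissibility then gives CLM's default bounds,

$$
l:=\max_j a_j\ \le\ \tilde\eta\ \le\ u:=\min_j(1-b_j).
$$

The function $\eta$ determines the risk of every classifier. Its ordering alone determines the best feature-based acceptance policy at every acceptance rate. We measure the quality of a score $s$ by its ranking regret,

$$
\operatorname{Reg}(s)=\mathbb E\Big[|\eta(X)-\eta(X')|\;\mathbb I\big\{(\eta(X)-\eta(X'))(s(X)-s(X'))\le0\big\}\Big],
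$$

where $X'$ is an independent copy of $X$. Up to normalization and ties, this is the loss in AUC on the full population (Clémençon et al., 2008).

### 3.2 Multiple Decision-makers and Stable Skill

For binary labels, a decision-maker's confusion table at $x$ has margins $t=\eta(x)$ and $p=p_j(x)$. Our weaker assumption says that each entry is a nondecreasing function of its row total and its column total.

**Assumption 3.1 (Stable Skill).** $K=2$, and $a_j(x)=C_j(\eta(x),p_j(x))$ for each $j$. Here $C_j$ is an unknown function on $[0,1]^2$ with slope in $[0,1]$ in each argument and $(t+p-1)^+\le C_j(t,p)\le\min\{t,p\}$.

Such functions are called quasi-copulas (Genest et al., 1999). Our stronger assumption applies to any $K$.

**Assumption 3.2 (Stable ROC Curve).** For each $j$ and all $x,x'$, either $\pi_j(x)\le\pi_j(x')$ or $\pi_j(x)\ge\pi_j(x')$.

For $K=2$, Assumption 3.2 implies Assumption 3.1 (Appendix B).

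**Example 1 (Latent Indices).** Let $Y^\star=\mathbb I\{U_0\le f(X)\}$ and $D=\mathbb I\{U_Z\le g_Z(X)\}$, with $(U_0,\dots,U_J)$ independent of $(X,Z)$. The functions $f,g_j$ and the joint law of the unobservables are arbitrary. Assumption 3.1 holds with $C_j$ a copula of $(U_0,U_j)$.

**Example 2 (Signal Detection).** Decision-maker $j$ sees a private signal whose law given $(X,Y^\star=k,Z=j)$ is $F_{jk}$, and accepts when it is at most $g_j(X)$ (Green and Swets, 1966). Then $\pi_{jk}=F_{jk}\circ g_j$, so Assumption 3.2 holds. The threshold $g_j$ may reflect arbitrary preferences and mistakes.

NUCEM links different decision-makers at one feature value. Stability links different feature values for one decision-maker, and neither condition implies the other. We also need the decision-makers to respond differently to the features.

**Assumption 3.3 (Heterogeneity).** The set $\Omega=\{(\eta(x),p_1(x),p_2(x)):x\in\mathcal X\}$ is open and connected in $\mathbb S\times(0,1)^2$. Each of its slices at a fixed value of $\eta$ is connected.

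For instance, in Example 1 let $\mathcal X$ be open and convex, let the marginal distribution functions be continuous and strictly increasing, and let $f,g_1,g_2$ be linearly independent linear functions. Then Assumption 3.3 holds. The two decision-makers may share almost all of their mistakes, and their acceptance rates may be arbitrarily small.

## 4 Exact Identification of Classification Risk

A *monotone curve* is a map $c:\mathbb R\to\mathbb R^K$ with nondecreasing coordinates and $\sum_k c_k(v)=v$. Under Assumption 3.2, the vectors $\log\pi_j(x)$ lie on a monotone curve $c_j$, which is the ROC curve in logarithmic coordinates. Thus

$$
\log q_j(x)=\log\eta(x)+c_j(v_j(x)), \tag{1}
$$

where $\eta$, $c_j$ and $v_j$ are all unknown.

Call two decision-makers *degenerate* if the ranges of $\log\pi_1$ and $\log\pi_2$ lie on parallel straight lines. For binary labels, this means power-law ROC curves with a common exponent, or their horizontal or vertical limits. Curvature in either log-ROC curve excludes degeneracy. Gaussian signals with a common variance and different means provide such curvature.

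**Theorem 4.1 (Exact Identification).** *Let $J=2$, and suppose Assumptions 3.2 and 3.3 hold.*

*(a) If the decision-makers are not degenerate, then $\eta$ is the only admissible function satisfying Assumption 3.2. Hence the Bayes classifier and the risk of every classifier are identified.*

*Suppose also that all $q_{jk}$ and $\eta_k-q_{jk}$ are bounded away from zero.*

*(b) If the decision-makers are degenerate, then $\eta$ is not identified.*

*(c) Neither decision-maker's data alone identify $\eta$.*

The proof has two steps. Any proposed curve $c$ converts $q_j$ into a proposed risk $H_c(q_j)$, the unique $t\in\mathbb S$ for which $\log q_j-\log t$ lies on $c$. If the two decision-makers' proposals agree, they can depend on neither threshold, so they are a function of $\eta$ alone. Changing $\eta$ then slides the true log-ROC curves along the proposed ones. Only parallel straight lines allow this motion.

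## 5 Partial Identification of Risk and Exact Identification of Ranking

We now impose only Assumption 3.1, which covers both examples.

**Partial Identification of Conditional Probabilities** Suppose a decision-maker records more positives and fewer negatives at $x'$ than at $x$. Under stable skill, a change in leniency cannot explain this. Define

$$
\delta(x,x')=\max_j\,\min\{a_j(x')-a_j(x),\ b_j(x)-b_j(x')\}.
$$

A *chain* is a finite sequence $x_0,\dots,x_m$, $m\ge0$, with every $\delta(x_{i-1},x_i)>0$. Its length is the sum of these numbers. Let $\Lambda(x,x')$ be the supremum of the lengths of chains from $x$ to $x'$, or $-\infty$ if there is none. Put

$$
\underline\eta(x)=\sup_{x_0}\{l(x_0)+\Lambda(x_0,x)\},\qquad
\overline\eta(x)=\inf_{x_1}\{u(x_1)-\Lambda(x,x_1)\}.
$$

All these quantities are observable. Let $\mathcal I$ be the set of admissible functions satisfying Assumption 3.1.

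**Theorem 5.1 (Sharp Identified Set).** *For any $\mathcal X$ and any $J\ge1$:*

*(a) $\tilde\eta\in\mathcal I$ if and only if $l\le\tilde\eta\le u$ and $\tilde\eta(x')-\tilde\eta(x)\ge\Lambda(x,x')$ for all $x,x'$.*

*(b) $\mathcal I$ is nonempty if and only if $\underline\eta\le u$. It is then convex, with least element $\underline\eta$ and greatest element $\overline\eta$.*

*(c) If $\mathcal I$ is nonempty, then*

$$
\min_{\tilde\eta\in\mathcal I}\{\tilde\eta(x')-\tilde\eta(x)\}=\max\{\Lambda(x,x'),\ \underline\eta(x')-\overline\eta(x)\}.
$$

Chains with no steps give CLM's bounds, and longer chains can tighten them. Part (b) lists every testable implication of stable skill. Part (c) says exactly which pairs of cases the data can order.

**Identification of the Ranking** A chain may switch decision-makers at every step. This is enough to order all pairs.

**Theorem 5.2 (Exact Ranking).** *Suppose Assumptions 3.1 and 3.3 hold. For $j=1,2$, suppose $C_j$ is strictly increasing in its first argument on the range of $(\eta,p_j)$. Then, for all $x,x'$,*

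$$
\eta(x)<\eta(x')\iff\Lambda(x,x')>0.
$$

The strictness condition says that, at a fixed acceptance rate, a riskier group yields more accepted positives. The proof uses only signs. It therefore also covers nonrandom assignment in which the risk in each decision-maker's pool is an unknown strictly increasing function of $\eta$, with skill stable within each pool.

The next result shows why heterogeneity is needed. Anything that can be read from every decision-maker's leniency can be confused with risk.

**Proposition 5.3.** *Suppose Assumption 3.1 holds, and let $\kappa>0$. For every $j$, suppose $\eta-a_j\ge\kappa$ and $1-\eta-b_j\ge\kappa$. Suppose also that, on a rectangle containing the range of $(\eta,p_j)$, the function $C_j$ has slope at most $1-\kappa$ in $t$ and slope in $[\kappa,1-\kappa]$ in $p$. If $|\xi|\le1$ and*

$$
|\xi(x)-\xi(x')|\le|\eta(x)-\eta(x')|+\min_j|p_j(x)-p_j(x')|\quad\text{for all }x,x',
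$$

*then $\eta+\kappa\xi\in\mathcal I$.*

**Discussions** Taking $\xi=\pm1$ shows that stable skill alone does not identify the level of the risk. Next suppose $(\eta,p_1)$ ranges over an open set, and take $\xi$ proportional to $p_1$. Then one decision-maker does not identify the ranking. Neither does any number of decision-makers whose acceptance rates are bi-Lipschitz functions of one another. Under Theorem 5.2, in contrast, the Bayes classifier is known up to a single cutoff on an identified ranking.

## 6 Unified Agreement Learning

Write $T=\eta(X)$ and $P_j=p_j(X)$. We quantify heterogeneity by the largest $\theta\in[0,1]$ such that

$$
\theta^2\,\mathbb E\operatorname{Var}(G_1\mid T)\le\mathbb E(G_1-G_2)^2 \tag{2}
$$

for all square-integrable $G_1=G_1(T,P_1)$ and $G_2=G_2(T,P_2)$. Thus $1-\theta^2$ is the squared maximal correlation of the two acceptance rates given the risk. Suppose the law of $(P_1,P_2)$ given $T$ dominates $\gamma$ times a product law with the same first marginal. Then $\theta^2\ge\gamma$.

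In this section $\theta>0$ replaces Assumption 3.3. The algorithm has a *point* mode and a *rank* mode.

**Assumption 6.1 (Regularity).** For some $\kappa\in(0,1)$ and $j=1,2$:

1. All $q_{jk}\ge\kappa$, and $T$ has a density at most $1/\kappa$.
2. There are finitely many nonempty open convex sets $I_i\subset\mathbb S$ and nonempty open intervals $V_i$ with the following properties. The union $\bigcup_iI_i$ is connected and contains $T$ almost surely. On each $I_i\times V_i$, the law of $(T,P_1)$ dominates $\kappa$ times Lebesgue measure.
3. In point mode, Assumption 3.2 holds, and $c_1$ is not affine on the values of $v_1$ corresponding to some $I_i\times V_i$. In rank mode, Assumption 3.1 holds, and $C_j$ has slope at least $\kappa$ in $t$ on a closed rectangle containing the range of $(T,P_j)$.

Condition 2 asks that nearby risk levels have overlapping acceptance rates. Below, $\lesssim$ hides constants depending only on $K$, $\kappa$, the sets $I_i\times V_i$ and, in point mode, the curve $c_1$.

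### 6.1 Calibrated Surrogate Risk

Let $\mathcal Q=\{q:q_k\ge\kappa\text{ for all }k,\ \bar q\le1\}$. We use two classes of *correction maps* on $\mathcal Q$.

- $\mathcal H_{\rm point}$ consists of the maps $H_c$, where $c$ is a monotone curve with $|c_k(v)-v/K|\le\log(1/\kappa)$ for all $k,v$.
- $\mathcal H_{\rm rank}$ consists of the maps $h:[0,1]^2\to[0,2]$, written in the coordinates $(a,p)$, with slope in $[1,1/\kappa]$ in $a$ and slope in $[-1/\kappa,0]$ in $p$.

Our surrogate is the observable disagreement

$$
\mathcal D(h_1,h_2)=\|h_1\circ q_1-h_2\circ q_2\|^2.
$$

**Theorem 6.2 (Calibration Bound).** *Under Assumption 6.1, the class for the chosen mode contains maps $h_j^\star$ with $h_j^\star\circ q_j=\eta$. For all $h_1,h_2$ in that class and every score $s$,*

$$
\begin{aligned}
\text{point mode:}&\quad\|h_1\circ q_1-\eta\|^2\lesssim\mathcal D(h_1,h_2)/\theta^2,\\
\text{rank mode:}&\quad\operatorname{Reg}(s)\lesssim\mathcal D(h_1,h_2)/\theta^2+\|s-h_1\circ q_1\|^2.
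\end{aligned}
$$

The bounds are global. They do not require the proposed corrections to be close to the true ones.

### 6.2 Empirical Risk Minimization

> **Algorithm 1: Unified Agreement Learning**
>
> 1. On one part of the sample, estimate $q_1,q_2$ by any regression method. Project the estimates $\hat q_1,\hat q_2$ onto $\mathcal Q$.
> 2. Let $X_1,\dots,X_n$ be the features of the remaining cases. Choose $\hat h_1,\hat h_2\in\mathcal H_{\rm mode}$ to minimize, within $O(1/n)$,
> $$\frac1n\sum_{i=1}^n\big|h_1(\hat q_1(X_i))-h_2(\hat q_2(X_i))\big|^2.$$
> 3. Return $\hat s=\hat h_1\circ\hat q_1$.

In rank mode, bilinear interpolation on a grid of mesh $1/n$ preserves the class and changes the objective by $O(1/n)$. Step 2 is therefore a convex quadratic program of polynomial size. In point mode it is a nonconvex problem over two curves, and we make no claim about running time.

**Theorem 6.3 (Error Bound).** *Suppose Assumption 6.1 holds and $n\ge2$. Let $\epsilon^2=\sum_{j=1}^2\mathbb E\|\hat q_j-q_j\|^2$. Then $\mathbb E\|\hat s-\eta\|^2$ in point mode, and $\mathbb E\operatorname{Reg}(\hat s)$ in rank mode, are*

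$$
\lesssim\frac1{\theta^2}\Big(\epsilon^2+\frac{\log n}{n}\Big).
$$

In point mode, the classifier $\arg\max_k\hat s_k$ has excess risk at most $\sqrt2\,\|\hat s-\eta\|$.

For example, let $X$ be uniform on $[0,1]^d$, let assignment be uniformly random, and let $q_1,q_2$ lie in a Hölder ball of smoothness $\beta$. Standard regression estimators give $\epsilon^2=O(N^{-2\beta/(2\beta+d)})$ (Stone, 1982; Györfi et al., 2002). With an even sample split, Algorithm 1 inherits this rate.

**Theorem 6.4 (Lower Bounds).** *Let $K=2$.*

*(a) Let $d\ge3$ and $\beta\ge1$. There are Hölder models as above that satisfy Assumption 6.1 in both modes, with common constants and $\theta$ bounded below, over which the minimax squared error and ranking regret are $\Omega(N^{-2\beta/(2\beta+d)})$. This holds even if every label is revealed.*

*(b) Let $0<\epsilon\le\theta_0\le1$. There are two models satisfying Assumption 6.1 in rank mode, with universal constants and $\theta\ge\theta_0$, that have the same law of $X$ and whose functions $(q_1,q_2)$ are within $\epsilon$ in $L^2$. Every score has regret $\Omega(\epsilon^2/\theta_0^2)$ in at least one of them.*

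By (a), selective labeling costs only a constant factor in these classes. By (b), the term $\epsilon^2/\theta^2$ is optimal among ranking methods that use only the features and regression estimates of accuracy $\epsilon$.

### 6.3 Many Unstable Decision-makers

Exact stability is unnecessary if there are many decision-makers and their departures from it are idiosyncratic. Let $K=2$, let $J$ be even, and suppose

$$
a_j(X)=C_j(T,P_j)+e_j(X), \tag{3}
$$

where the $e_j$ are independent and centered given $(T,P_1,\dots,P_J)$. They need not be small. Let $\mathcal C$ contain the functions $F:\mathbb R\times[0,1]\to\mathbb R$ with $|F(0,0)|\le1$, slope in $[\kappa,1]$ in the first argument, and slope in $[0,1]$ in the second.

**Theorem 6.5.** *Suppose (3) holds. Suppose each pair $(1,2),(3,4),\dots$ has heterogeneity at least $\theta$ and satisfies Assumption 6.1 in rank mode, with common constants and with $C_j(T,P_j)$ in place of $a_j$. Let $s:\mathcal X\to[0,1]$ and $F_1,\dots,F_J\in\mathcal C$ minimize the observable population loss*

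$$
\frac1J\sum_j\mathbb E\big(a_j(X)-F_j(s(X),P_j)\big)^2
$$

*within $1/J$. Then $\operatorname{Reg}(s)\lesssim\log J/(J\theta^2)$.*

## 7 Conclusion

When skill is stable, differences in how two decision-makers use the recorded features remove the selection bias caused by unrecorded ones. They identify the optimal ranking and, under stable ROC curves, the full classification risk. Both can be learned at fully supervised rates.

Stability is a substantive assumption, though a refutable one. Our results do not cover large changes in skill across cases that are shared by all decision-makers. An efficient algorithm for point mode and an empirical evaluation remain open.

## A Supplements for Point Identification

A monotone curve is 1-Lipschitz, because its increments are nonnegative and sum to the increment of the parameter.

Every nonempty totally ordered subset of $\mathbb R^K$ lies on a monotone curve. To construct one, take the closure of the set, parametrize it by the coordinate sum, fill the gaps with segments, and continue past any endpoint in the direction $(1,\dots,1)$. We always take $c_j$ to be this curve.

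Recall that $H_c(q)$ is the $t\in\mathbb S$ with $\log q-\log t\in c(\mathbb R)$. It exists exactly when $\sum_kq_ke^{-c_k(v)}=1$ has a solution. This is the case whenever each coordinate of $c$ is unbounded in both directions.

**Lemma A.1.** *Let $c,\tilde c$ be monotone curves.*

*(i) Wherever it exists, $H_c$ is unique and satisfies $|H_c(q)-H_c(q')|\le2|\log q-\log q'|$.*

*(ii) Let $t\in\mathbb S$, $G=H_{\tilde c}(t\odot e^{c(v)})$ and $\alpha=\log t-\log G$. Then*

$$
\tilde c(v+\bar\alpha)=c(v)+\alpha, \tag{4}
$$

$$
\tfrac12|G-t|\le|\tilde c(v)-c(v)|\le(1+\sqrt K)|\alpha|. \tag{5}
$$

*Proof.* (i) Let $\log q=\log t+c(v)$ and $\log q'=\log t'+c(v')$, where $v'\ge v$ without loss of generality. Put $r=|\log q-\log q'|$. Since $c(v')\ge c(v)$, we have $t_k\ge e^{-r}t'_k$ for every $k$. Hence

$$
|t-t'|\le2\sum_k(t'_k-t_k)^+\le2(1-e^{-r})\le2r.
$$

Taking $q=q'$ gives uniqueness.

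(ii) The point $c(v)+\alpha$ lies on $\tilde c$ and has coordinate sum $v+\bar\alpha$, which proves (4). The right inequality in (5) follows because $\tilde c$ is 1-Lipschitz. The left one follows from (i), since $t=H_{\tilde c}(t\odot e^{\tilde c(v)})$. ∎

**Proof of Theorem 4.1.** (a) Let $\tilde\eta$ be admissible and satisfy Assumption 3.2 with curves $\tilde c_1,\tilde c_2$.

*Step 1: $\tilde\eta$ is a function of $\eta$.* The acceptance rate $t\cdot e^{c_j(v)}$ is continuous in $(t,v)$ and strictly increasing in $v$. So the range $\Omega'$ of $(\eta,v_1,v_2)$ is, like $\Omega$, open and connected with connected slices.

By Lemma A.1, $\tilde\eta=H_{\tilde c_j}(q_j)$ is a locally Lipschitz function of $(\eta,v_j)$, both for $j=1$ and for $j=2$. On any square within a slice, it is therefore unchanged by moving either $v_1$ or $v_2$. Thus it is constant on each slice.

We conclude that $\tilde\eta=\psi(\eta)$, with $\psi$ locally Lipschitz on the open connected range $\mathcal T$ of $\eta$. Put $\alpha(t)=\log t-\log\psi(t)$. By (4),

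$$
\tilde c_j(v_j+\bar\alpha(t))=c_j(v_j)+\alpha(t)\quad\text{on }\Omega'. \tag{6}
$$

*Step 2: $\alpha$ vanishes somewhere.* There is an open box $I\times V_1\times V_2\subset\Omega'$, with $I$ a ball, on which the derivatives $\dot c_1|_{V_1}$ and $\dot c_2|_{V_2}$ are not almost everywhere equal to one common vector. Otherwise that vector would be locally constant on $\Omega'$, hence constant, and the pair would be degenerate.

Let $\alpha$ be differentiable at $t\in I$, and let $c_j$ be differentiable at $v\in V_j$. For $t'$ near $t$, apply (6) at $(t',v)$ and at $(t,v+\bar\alpha(t')-\bar\alpha(t))$. This gives

$$
c_j\big(v+\bar\alpha(t')-\bar\alpha(t)\big)-c_j(v)=\alpha(t')-\alpha(t).
$$

So every directional derivative satisfies $\dot c_j(v)\,\partial\bar\alpha(t)=\partial\alpha(t)$. Two distinct values of $\dot c_j(v)$ force $\partial\alpha(t)=0$.

By Rademacher's theorem this holds almost everywhere, so the locally Lipschitz function $\alpha$ is constant on $I$. Then $\sum_ke^{-\alpha_k}t_k=1$ on an open subset of the simplex, which forces $\alpha=0$ on $I$.

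*Step 3: $\alpha$ vanishes everywhere.* The set $\{\alpha=0\}$ is closed in $\mathcal T$. Suppose $\alpha(t_0)=0$, and choose $(t_0,v_1,v_2)\in\Omega'$. Then (6) gives $\tilde c_1(v_1)=c_1(v_1)$. For $t$ near $t_0$ we have $(t,v_1,v_2)\in\Omega'$, and (5) gives $\psi(t)=t$. The set is therefore also open, so it equals $\mathcal T$.

(b) The common direction $w$ of the two lines can be chosen with $w\ge0$ and $\bar w=1$. Fix a small $y\ne0$ with $\bar y=0$, and set

$$
\tilde\eta=\eta\odot e^{-y-rw},
$$

where $r=r(\eta)$ makes the coordinates sum to one. Because $\eta$ stays in a compact subset of $\mathbb S$, the implicit function theorem gives such an $r$, with $|r|=O(|y|)$ uniformly. So $\tilde\eta$ is admissible for small $y$.

The vectors $\log\tilde\pi_j=\log\pi_j+y+rw$ lie on a line with direction $w$, so Assumption 3.2 holds. Finally, $y+rw=0$ would imply $r=0$ and then $y=0$. Hence $\tilde\eta\ne\eta$ everywhere.

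(c) For the same kind of $y$, take $\tilde\eta=H_{c_j+y}(q_j)$. It exists because $c_j$ is diagonal outside a bounded interval. By (5), it is within $2|y|$ of $\eta$ and nowhere equal to $\eta$. For small $y$ it is admissible for decision-maker $j$, and it satisfies Assumption 3.2 for $j$ by construction. ∎

## B Supplements for Partial Identification

For a pair $(x,x')$, write $\Delta f=f(x')-f(x)$ and

$$
\delta_j=\min\{\Delta a_j,-\Delta b_j\}=\Delta a_j-(\Delta p_j)^+.
$$

**Proof of Theorem 5.1.** (a) The chain inequalities hold exactly when $\delta_j>0$ implies $\Delta\tilde\eta\ge\delta_j$. Equivalently,

$$
\Delta a_j\le(\Delta\tilde\eta)^++(\Delta p_j)^+\quad\text{for all }j,x,x'. \tag{7}
$$

The slope conditions in Assumption 3.1 imply (7). Conversely, suppose (7) holds and $l\le\tilde\eta\le u$. Define

$$
C_j(t,p)=\min\Big\{t,\ p,\ \inf_x\big[a_j(x)+(t-\tilde\eta(x))^++(p-p_j(x))^+\big]\Big\}. \tag{8}
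$$

Both slopes lie in $[0,1]$. Each bracket is nonnegative and at least $t+p-\tilde\eta(x)-b_j(x)\ge t+p-1$. Thus $C_j$ is a quasi-copula. At $(\tilde\eta(x'),p_j(x'))$, the infimum equals $a_j(x')$ by (7), and this is at most both arguments. So $\tilde\eta\in\mathcal I$.

(b) Every member of $\mathcal I$ dominates $\underline\eta$. Moreover, $\underline\eta\ge l$, and concatenating chains shows that $\underline\eta$ satisfies the chain inequalities. It therefore belongs to $\mathcal I$ exactly when $\underline\eta\le u$. The argument for $\overline\eta$ is symmetric, and convexity follows from (a).

(c) The lower bound follows from (a) and (b). The function

$$
\max\{\underline\eta(\cdot),\ \overline\eta(x)+\Lambda(x,\cdot)\}
$$

satisfies the chain inequalities, lies between $\underline\eta$ and $\overline\eta$, and equals $\overline\eta(x)$ at $x$. It attains the bound. ∎

**Assumption 3.2 implies Assumption 3.1.** Suppose $\delta_j>0$. If $\pi_j(x')\le\pi_j(x)$, then $\Delta\eta\ge\Delta a_j/\pi_{j1}(x)\ge\delta_j$. If $\pi_j(x')\ge\pi_j(x)$, then $\Delta\eta\ge-\Delta b_j/\pi_{j0}(x)\ge\delta_j$. Now apply Theorem 5.1(a). ∎

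**Proof of Theorem 5.2.** A chain of positive length forces $\eta(x)<\eta(x')$ by Theorem 5.1.

Conversely, let $t=\eta(x)<t'=\eta(x')$. Call a segment in $\Omega$ *vertical* if only its risk coordinate varies. Since $\Omega$ is open and connected, every level in $[t,t']$ is crossed by an open vertical segment. By compactness, finitely many such segments cover these levels. Within a slice, which is open and connected, any two points can be joined by finitely many axis-parallel moves.

Combining these moves gives points $\omega_0,\dots,\omega_m\in\Omega$ leading from the image of $x$ to the image of $x'$. Their risk coordinates $t_i$ are nondecreasing, and consecutive points share $p_1$ or $p_2$. Replace $t_i$ by

$$
(1-\tau)t_i+\tau\big(t+(t'-t)i/m\big).
$$

For small $\tau>0$, the points remain in $\Omega$, the endpoints are unchanged, and the risk coordinates increase strictly.

Choose feature values mapping to these points, starting at $x$ and ending at $x'$. At a step that preserves $p_j$, strictness gives $\Delta a_j=-\Delta b_j>0$. We have constructed a chain of positive length. ∎

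**Proof of Proposition 5.3.** Admissibility is immediate. The slope conditions give

$$
\delta_j\le(1-\kappa)(\Delta\eta)^+-\kappa|\Delta p_j|.
$$

If $\delta_j>0$, then $\Delta\eta>0$ and

$$
\delta_j\le\Delta\eta-\kappa(\Delta\eta+|\Delta p_j|)\le\Delta(\eta+\kappa\xi).
$$

Apply Theorem 5.1(a). ∎

## C Supplements for Unified Agreement Learning

**Lemma C.1.** *Suppose Assumption 6.1 holds in rank mode. Let $G(t,p)$ be bounded and measurable, with slope at least $\kappa$ in $t$ on the rectangle for decision-maker 1. Put $\sigma^2=\mathbb E\operatorname{Var}(G(T,P_1)\mid T)$. Then every score satisfies*

$$
\operatorname{Reg}(s)\lesssim\sigma^2+\|s-G(\eta,p_1)\|^2.
$$

*Proof.* Let $\psi(t)=\mathbb E[G\mid T=t]$, and let $g_i(t)$ be the average of $G(t,\cdot)$ over $V_i$. Then $g_i$ has slope at least $\kappa$. Domination of Lebesgue measure and Jensen's inequality give $\|g_i-\psi\|_{L^2(I_i)}\lesssim\sigma$.

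Discard redundant intervals and order the rest from left to right, so that exactly the consecutive ones overlap. Each overlap contains a point $t_i$ with $|g_i(t_i)-g_{i+1}(t_i)|\lesssim\sigma$. Join the functions $g_i$ at these points, adding constants of size $\lesssim\sigma$ to make the result continuous.

We obtain a function $g$ with slope at least $\kappa$ and $\|g-\psi\|_{L^2(\cup_iI_i)}\lesssim\sigma$. Since $T$ has bounded density, $\xi=s-g\circ\eta$ satisfies

$$
\|\xi\|\lesssim\sigma+\|s-G(\eta,p_1)\|.
$$

Write $T'=\eta(X')$. A misordered pair has $\kappa|T-T'|\le|\xi(X)|+|\xi(X')|$. By symmetry and the density bound for $T'$,

$$
\operatorname{Reg}(s)\le2\,\mathbb E\big[|T-T'|\,\mathbb I\{|T-T'|\le2|\xi(X)|/\kappa\}\big]\le8\kappa^{-3}\|\xi\|^2.\qquad∎
$$

**Proof of Theorem 6.2, rank mode.** Let $\Pi$ denote coordinatewise projection onto the rectangle for decision-maker $j$. Define

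$$
\tilde C_j(t,p)=C_j(\Pi t,\Pi p)+t-\Pi t. \tag{9}
$$

Its slopes lie in $[\kappa,1]$ and $[0,1]$, and $\tilde C_j(0,p)\le0$ while $\tilde C_j(2,p)\ge1$. Its inverse in the first argument is therefore a map $h_j^\star\in\mathcal H_{\rm rank}$ with $h_j^\star\circ q_j=\eta$.

For arbitrary $h_1,h_2$ in the class, set $G_j(t,p)=h_j(C_j(t,p),p)$. The function $G_1$ satisfies the conditions of Lemma C.1, and (2) gives $\sigma^2\le\mathcal D(h_1,h_2)/\theta^2$. ∎

**Proof of Theorem 6.2, point mode.** Since $\kappa\le\pi_{jk}\le1$, the true curves obey the restriction defining $\mathcal H_{\rm point}$. Take $h_j^\star=H_{c_j}$.

The same restriction ensures that every map in the class exists on all positive vectors. On any fixed compact set of such vectors, its coordinates are bounded below uniformly over the class.

Write $c=c_1$ and $h_1=H_{\tilde c}$. Define

$$
G(t,v)=H_{\tilde c}(t\odot e^{c(v)}),\qquad\psi(t)=\mathbb E[G(T,v_1(X))\mid T=t].
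$$

Each $q_j$ is a function of $(T,P_j)$. Applying (2) coordinatewise gives

$$
\sigma^2:=\mathbb E|G(T,v_1(X))-\psi(T)|^2\le\mathcal D(h_1,h_2)/\theta^2.
$$

It remains to show that $\mathbb E|\psi(T)-T|^2\lesssim\sigma^2$.

*Step 1: change coordinates.* On the compact set where all $t_k\ge\kappa$ and $K\log\kappa\le v\le0$, the map $(t,v)\mapsto(t,t\cdot e^{c(v)})$ is bi-Lipschitz. Its image contains the support of $(T,P_1)$.

For each $t_0$ in the closure of $I_i$, some interval of values of $v$ is mapped into $V_i$ for all $t$ near $t_0$. Compactness gives finitely many open boxes $I\times V$ in the coordinates $(t,v)$, whose bases $I$ have union $\bigcup_iI_i$. On each box the law of $(T,v_1(X))$ dominates a multiple of Lebesgue measure, so

$$
\|G-\psi\|_{L^2(I\times V)}\lesssim\sigma. \tag{10}
$$

By condition 3 of Assumption 6.1, we may add one such box $I_0\times V_0$ with $c$ not affine on $V_0$.

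*Step 2: a bent curve cannot slide along itself.* Choose a compact interval $V'\subset V_0$ on which $c$ is not affine. We claim that, for all sufficiently small $y\in\mathbb R^K$,

$$
|y|\lesssim\|c(\cdot+\bar y)-c-y\|_{L^2(V')}. \tag{11}
$$

As $r\to0$, the quotient $(c(\cdot+r)-c)/r$ converges in $L^2(V')$ to $\dot c$, which has positive distance from the constant functions. So the norm in (11) is at least a constant times $|\bar y|$. Since $c$ is 1-Lipschitz, it is also at least $|V'|^{1/2}(|y|-|\bar y|)$. Together these bounds prove (11).

*Step 3: recover the risk on $I_0$.* Let $g(t)\in\mathbb S$ be the average of $G(t,\cdot)$ over $V_0$. By (10), both $\|G-g\|_{L^2(I_0\times V_0)}$ and $\|g-\psi\|_{L^2(I_0)}$ are $\lesssim\sigma$. Set

$$
\alpha(t)=\log t-\log g(t),\qquad R(t,v)=\tilde c(v+\bar\alpha(t))-c(v)-\alpha(t).
$$

Equation (4) gives $|R|\lesssim|G-g|$. Hence $e(t)=\|R(t,\cdot)\|_{L^2(V_0)}$ satisfies $\|e\|_{L^2(I_0)}\lesssim\sigma$.

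By Lemma A.1, $\alpha$ has a Lipschitz constant independent of $\tilde c$. We may therefore shrink $I_0$, independently of $\tilde c$, so that (11) applies to every $y=\alpha(t)-\alpha(t')$ with $t,t'\in I_0$, and $V'+\bar y\subset V_0$. For such $y$ and $v\in V'$,

$$
c(v+\bar y)-c(v)-y=R(t,v)-R(t',v+\bar y).
$$

Thus $|\alpha(t)-\alpha(t')|\lesssim e(t)+e(t')$. Fix $t'$ with $e(t')\lesssim\sigma$, and put $\lambda=e^{-\alpha(t')}$. Then

$$
\|g(t)-\lambda\odot t\|_{L^2(I_0)}\lesssim\sigma.
$$

Summing the coordinates gives $\|\sum_k(\lambda_k-1)t_k\|_{L^2(I_0)}\lesssim\sigma$. The functions $t_1,\dots,t_K$ are linearly independent on $I_0$, so every $|\lambda_k-1|\lesssim\sigma$. Consequently $\|\psi(t)-t\|_{L^2(I_0)}\lesssim\sigma$.

*Step 4: propagate.* Consider a box $I\times V$, and suppose $\|\psi-t\|_{L^2(I')}\lesssim\sigma$ on a fixed nonempty open set $I'\subset I$. By (10) and the right inequality in (5), $\|\tilde c-c\|_{L^2(V)}\lesssim\sigma$. The left inequality in (5) then gives $\|G-t\|_{L^2(I\times V)}\lesssim\sigma$. By (10) again, $\|\psi-t\|_{L^2(I)}\lesssim\sigma$.

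There are finitely many bases and their union is connected, so the estimate spreads from $I_0$ to all of them. The bounded density of $T$ completes the proof. ∎

**Proof of Theorem 6.5.** Put $d_j(z)=F_j(z,P_j)-C_j(T,P_j)$. The score $\eta$ and the functions (9) are feasible, with loss $J^{-1}\sum_j\mathbb Ee_j^2$. Comparing losses and rearranging gives

$$
\sum_j\mathbb Ed_j(s)^2\le2+\mathbb E\sup_{z\in[0,1]}M(z),\qquad M(z)=\sum_j\big(4e_jd_j(z)-d_j(z)^2\big).
$$

Condition on $(T,P_1,\dots,P_J)$. Since $|e_j|\le1$, Hoeffding's lemma gives $\mathbb Ee^{M(z)/8}\le1$ for each $z$. The function $M$ is $O(J)$-Lipschitz. Using a grid of $J+1$ points, we obtain

$$
\mathbb E\sup_zM(z)\le8\log(J+1)+O(1).
$$

So some pair, say $(1,2)$, has $\mathbb Ed_1(s)^2+\mathbb Ed_2(s)^2\lesssim\log J/J$.

Let $G_j(t,p)$ be the solution $z$ of $F_j(z,p)=C_j(t,p)$. It has slope at least $\kappa$ in $t$, and $|G_j(T,P_j)-s|\le|d_j(s)|/\kappa$. Thus $\mathbb E(G_1-G_2)^2$ and $\mathbb E(G_1-s)^2$ are both $\lesssim\log J/J$. Apply (2) and Lemma C.1. ∎

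## D Generalization Error Bound

Write $\mathbb P_n$ for the empirical law of $X_1,\dots,X_n$.

**Lemma D.1.** *Let $\mathcal F$ be a class of functions into $[0,B]$ that has sup-norm $\tau$-nets of logarithmic size at most $A\tau^{-2}$ for $0<\tau\le B$. There is a random variable $W$ with $\mathbb EW=O_{A,B}(\log n/n)$ such that $\mathbb Pf^2\le48\,\mathbb P_nf^2+W$ for all $f\in\mathcal F$.*

*Proof.* For any event $E$ with probability $p$,

$$
\mathbb E\exp\{\tfrac n2(p-2\mathbb P_nE)\}=e^{np/2}(1-p+p/e)^n\le1.
$$

Hence the maximum of $\mathbb PE-2\mathbb P_nE$ over $m$ events has expectation at most $2\log m/n$.

Apply this to the events $\{g>3\tau/4\}$, where $g$ ranges over a $\tau/4$-net. Uniformly in $f$,

$$
\mathbb P(f>\tau)\le2\mathbb P_n(f>\tau/2)+W_\tau,\qquad\mathbb EW_\tau\le32A/(n\tau^2).
$$

Let $\tau$ range over $B2^{-k}$ for $1\le k\le\lceil\log_2n\rceil$. Pointwise,

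$$
f^2\le B^2/n^2+4\sum_\tau\tau^2\,\mathbb I\{f>\tau\},\qquad\sum_\tau\tau^2\,\mathbb I\{f>\tau/2\}\le6f^2.
$$

Take $W=B^2/n^2+4\sum_\tau\tau^2W_\tau$. ∎

**Proof of Theorem 6.3.** Both correction classes are uniformly bounded and uniformly Lipschitz on $\mathcal Q$. The rank class consists of Lipschitz functions of two variables, so its metric entropy is $O(\tau^{-2})$. For the point class, (5) bounds $|H_c-H_{\tilde c}|$ by twice the sup-distance of the curves on a fixed bounded interval. Its metric entropy is therefore $O(\tau^{-1})$.

Since $h_j^\star\circ q_j=\eta$, the empirical objective at $(h_1^\star,h_2^\star)$ has expectation $\lesssim\epsilon^2$. Condition on $\hat q$ and apply Lemma D.1 to the functions $|h_1\circ\hat q_1-h_2\circ\hat q_2|$. This gives

$$
\mathbb E\|\hat h_1\circ\hat q_1-\hat h_2\circ\hat q_2\|^2\lesssim\epsilon^2+\log n/n.
$$

By Lipschitz continuity, $\mathbb E\mathcal D(\hat h_1,\hat h_2)$ obeys the same bound, and $\mathbb E\|\hat s-\hat h_1\circ q_1\|^2\lesssim\epsilon^2$. Theorem 6.2 completes the proof. ∎

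In the next proof we specify $C_j$ only on a rectangle. If its slopes lie in $[0,1]$ and the four entries of its confusion table are nonnegative, formula (8) extends it to a quasi-copula.

**Proof of Theorem 6.4.** (a) *Construction.* Put $g_j(x)=(1+x_{j+1})/4$, $\pi_{j1}=g_j$ and $\pi_{j0}=g_j+1/4$.

Tile $[\frac14,\frac34]\times[0,\frac12]\times[0,1]^{d-2}$ by cubes of side $\ell\asymp N^{-1/(2\beta+d)}$. Let $\varphi_i$ be a rescaled copy of a fixed smooth bump, supported inside cube $i$ and equal to one on the concentric cube of half the side. For signs $\omega_i$, define

$$
\eta_\omega(x)=\tfrac14+\tfrac12x_1+\gamma\ell^\beta\sum_i\omega_i\varphi_i(x).
$$

For a small constant $\gamma$, the Hölder norms are uniformly bounded. Since $\beta\ge1$, the map $x_1\mapsto\eta_\omega(x)$ is a bijection onto $[\frac14,\frac34]$ with slope in $[\frac14,\frac34]$.

*The assumptions hold.* The density of $(T,g_1,g_2)$ is bounded above and below on a fixed box, so $\theta$ is bounded below. We have $P_j=g_j+(1-T)/4$, and condition 2 of Assumption 6.1 holds with the rectangle $(\frac14,\frac34)\times(\frac7{16},\frac9{16})$. The curve $(\log g,\log(g+1/4))$ is nowhere straight. Finally, $C_j(t,p)=t(p-(1-t)/4)$ meets the rank conditions on $[\frac14,\frac34]\times[\frac5{16},\frac{11}{16}]$.

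*Separation.* On cube $i$, the squared errors of any estimate under the two values of $\omega_i$ sum to $\Omega(\ell^{d+2\beta})$.

For ranking, consider pairs with $x$ in the central part of cube $i$, $x'_2>1/2$, and $|x'_1-x_1|\le\gamma\ell^\beta$. They have probability $\Omega(\ell^{d+\beta})$. On them, $\eta_\omega(x)-\eta_\omega(x')$ has sign $\omega_i$ and size at least $\gamma\ell^\beta/2$. Their contributions to the regret under the two signs thus also sum to $\Omega(\ell^{d+2\beta})$. These sets of pairs are disjoint across $i$.

*Testing.* Flipping one sign changes the law of the fully labeled sample by Kullback–Leibler divergence $O(N\gamma^2\ell^{d+2\beta})$. For small $\gamma$, the total variation distance is at most $1/2$. Averaging over the signs, as in Assouad's lemma, each of the $\Theta(\ell^{-d})$ cubes contributes $\Omega(\ell^{d+2\beta})$ to either expected loss. The total is $\Omega(\ell^{2\beta})$.

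(b) Let $X=(T_0,P_1,P_2)$, with $T_0,P_1$ independent and uniform on $[\frac13,\frac23]$. Using an independent coin, let $P_2=P_1$ with probability $1-\theta_0^2$, and otherwise draw $P_2$ afresh from the same uniform law. Define

$$
\Phi_p(t)=t+\gamma p\min\{t-\tfrac13,\tfrac23-t\},\qquad\eta=\Phi_{P_1}(T_0),\qquad C_j(t,p)=p\,\Phi_p^{-1}(t).
$$

We compare $\gamma=0$ with $\gamma=\gamma_1:=\gamma_0\epsilon/\theta_0$, where $\gamma_0$ is a small universal constant.

Each $\Phi_p$ maps $[\frac13,\frac23]$ onto itself with slope within $\gamma$ of one. The values and slopes of $C_j$ are within $O(\gamma)$ of those of $tp$. So Assumption 6.1 holds in rank mode with universal constants. Given $\eta$, the law of $(P_1,P_2)$ has a product component of weight $\theta_0^2$ with the correct first marginal. Hence $\theta\ge\theta_0$.

In both models $a_1=P_1T_0$. Their functions $a_2$ agree when $P_2=P_1$, and otherwise differ by $O(\gamma_1)$. The $L^2$ distance between the models is therefore $O(\gamma_1\theta_0)$, which is at most $\epsilon$ for small $\gamma_0$.

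Finally, consider pairs of cases with

$$
T_0\in[0.45,0.55],\qquad P_1\ge0.6,\qquad P'_1\le0.4,\qquad T'_0-T_0\in[\gamma_1/200,\gamma_1/100].
$$

They have probability $\Omega(\gamma_1)$. The two models order them oppositely, each with a gap of at least $\gamma_1/200$. For any score, the two regrets therefore sum to $\Omega(\gamma_1^2)=\Omega(\epsilon^2/\theta_0^2)$. ∎
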